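# A short proof of strong convergence for general split equality problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Zhang stated a strong convergence theorem for a viscosity algorithm for the general split equality problem. As printed, it is false: their proof keeps the step sizes away from zero, but their hypotheses do not. We give a counterexample and a short, self-contained proof of the corrected theorem. Besides the printed hypotheses, we assume only that the viscosity weights are asymptotically negligible compared with the weighted step sizes. The same proof shows that, under the printed hypotheses alone, the printed conclusion holds if and only if $Ax_n-By_n\to0$. The argument uses one projection estimate, one expansion of a square and one weakly convergent subsequence.

**Keywords:** general split equality problem; viscosity approximation; strong convergence; minimum norm solution

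## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given nonempty closed convex sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$, the general split equality problem (GSEP) asks for

$$x\in\bigcap_{i=1}^\infty C_i,\qquad y\in\bigcap_{i=1}^\infty Q_i\qquad\text{with}\qquad Ax=By.\tag{1.1}$$

With one pair of sets, this is the split equality problem of Moudafi and Byrne [1, 2]. If also $B=I$, it is the split feasibility problem.

Chen, Wang and Zhang [3] adapted to (1.1) an algorithm of Eslamian and Latif [4], based on Moudafi's viscosity method [5]. Their main result, [3, Theorem 3.2], asserts that it converges strongly. The proof quotes six lemmas, including the demiclosedness principle and the sequence lemmas of Xu [6] and Maingé [7]. It splits into two cases, according to whether the distance to the limit is monotone.

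Such proofs can be shortened by quoting the lemma of Saejung and Yotkaew [8], or a general theorem such as that of Aoyama and Kohsaka [9]. See [10, Lemma 3.1] for a recent lemma of this kind. Part of the work then moves into the quoted result. Closest to the present paper is a device that we recall from Yao et al. [11] and Wang and Xu [12], who treat other algorithms. They avoid the two cases by keeping the negative residual inside the error term of Xu's lemma. Our subsequence step is a variant of their device, and our last step is the elementary argument behind Xu's lemma.

The purpose of this paper is to give a proof that uses none of the six lemmas. The simplification is that a single inner product controls the averaged projection step, the violation of every set constraint, and the violation of $Ax=By$. Weak limits can therefore be recognized as solutions directly from (1.1).

The statement in [3] needs a correction. It assumes only that the step sizes $\lambda_{n,i}$ lie in an interval $(0,2/L)$, whereas its proof supposes that $\lambda_{n,i}\to\lambda_i\in(0,2/L)$. Proposition 3.1 shows that the printed statement is false. Theorem 3.2 proves its conclusion under an extra condition that is weaker than this supposition, and also characterizes all instances in which the printed statement is true. Relaxed control conditions for Halpern's iteration were studied in [13]. Ratio conditions like ours, with similar scalar counterexamples, appear for other viscosity schemes in [14].

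## 2 Preliminaries

Let $H$ be a real Hilbert space, and write $\rightharpoonup$ for weak convergence. The metric projection onto a nonempty closed convex set $S\subseteq H$ is nonexpansive and satisfies

$$\langle v-P_Sv,\;z-P_Sv\rangle\le0\qquad(v\in H,\ z\in S).\tag{2.1}$$

We also use three textbook facts: bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and a contraction of $H$ has a unique fixed point.

**Lemma 2.1** *Let $S\subseteq H$ be closed and convex with $0\in S$. Let $G:H\to H_3$ be bounded and linear, and let $\lambda\ge0$ satisfy $\lambda\|G\|^2\le2$. For $w\in H$, the point $u=P_S(w-\lambda G^*Gw)$ satisfies*

$$\|u\|\le\|w\|,\qquad \|w-u\|^2\le2\langle w,w-u\rangle,\qquad \lambda\|Gw\|^2\le2\langle w,w-u\rangle .$$

*Proof* Put $v=w-\lambda G^*Gw$. Taking $z=0$ in (2.1) gives $\langle u,u-v\rangle\le0$, so

$$\|2u-v\|^2\le\|v\|^2\le\|w\|^2-\lambda\bigl(2-\lambda\|G\|^2\bigr)\|Gw\|^2\le\|w\|^2 .$$

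Since $u$ is the midpoint of $v$ and $2u-v$, the first inequality follows. The second is a rearrangement of $\|u\|^2\le\|w\|^2$. The third is a rearrangement of $\langle w,2u-v\rangle\le\|w\|^2$, because $\langle w,v\rangle=\|w\|^2-\lambda\|Gw\|^2$. □

## 3 Main results

As in [2, 3], we work in the product space. Put

$$H=H_1\times H_2,\qquad S_i=C_i\times Q_i,\qquad G(x,y)=Ax-By.$$

The solution set of (1.1) is the closed convex set $\Omega=\ker G\cap\bigcap_iS_i$. Let $L=\rho(G^*G)=\|G\|^2$. (If $G=0$, the step sizes have no effect, and we take $L=1$.)

Given $f:H\to H$ and $w_0\in H$, the algorithm of [3] generates $w_n=(x_n,y_n)$ by

$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\sum_{i=1}^\infty\gamma_{n,i}P_{S_i}\bigl(I-\lambda_{n,i}G^*G\bigr)w_n,\qquad n\ge0.\tag{3.1}$$

The weights are nonnegative and $\alpha_n+\beta_n+\sum_i\gamma_{n,i}=1$. The conditions printed in [3] are:

(i) $\beta_n\to0$ and $\sum_n\beta_n=\infty$;

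(ii) $\liminf_n\alpha_n\gamma_{n,i}>0$ for each $i$;

(iii) $\lambda_{n,i}\in(0,2/L)$ for all $n$ and $i$.

We denote the weighted step size by

$$\mu_n=\sum_{i=1}^\infty\gamma_{n,i}\lambda_{n,i}.$$

The following proposition explains why a further condition is needed. It is not used in the proof of the theorem.

**Proposition 3.1** *Let $H_1=H_2=H_3=C_i=Q_i=\mathbb R$, $A=B=I$ and $f\equiv(1,0)$. There are parameters satisfying* (i)–(iii) *with $\mu_n=O(\beta_n)$. For any such parameters and any $w_0$, the sequence* (3.1) *does not converge to a point of $\Omega=\{(x,x):x\in\mathbb R\}$.*

*Proof* Here $L=GG^*=2$. One admissible choice is

$$\beta_n=\lambda_{n,i}=\frac1{n+3},\qquad\gamma_{n,i}=2^{-i-1},\qquad\alpha_n=\frac12-\beta_n,$$

for which $\mu_n=\beta_n/2$. For any choice, the numbers $s_n=Gw_n$ satisfy

$$s_{n+1}-s_n=\beta_n-(\beta_n+2\mu_n)s_n.$$

If $\mu_n=O(\beta_n)$ and $s_n\to0$, the right side is eventually at least $\beta_n/2$. Then $s_n\to\infty$ by (i), a contradiction. □

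For example, with the displayed parameters and $w_0=(\frac34,\frac14)$, the sequence is constant, although [3, Theorem 3.2] predicts the limit $(\frac12,\frac12)$.

**Theorem 3.2** *Let $\Omega\ne\emptyset$, let $f:H\to H$ be a $k$-contraction with $k\in(0,1)$, and let $w^*$ be the unique fixed point of the contraction $P_\Omega f$. Assume* (i)–(iii). *Then the sequence* (3.1) *converges strongly to $w^*$ if either of the following holds:*

(a) $\beta_n=o(\mu_n)$;

(b) $Gw_n\to0$.

*Condition* (a) *holds whenever $\liminf_n\lambda_{n,i}>0$ for at least one $i$. Condition* (b) *is necessary as well as sufficient.*

*Proof* By (ii), $\liminf_n\alpha_n>0$ and $\liminf_n\gamma_{n,i}>0$ for each $i$. The last two assertions follow from $\mu_n\ge\gamma_{n,i}\lambda_{n,i}$ and from $Gw^*=0$.

Replace $w_n$, $S_i$ and $f$ by $w_n-w^*$, $S_i-w^*$ and $f(\cdot+w^*)-w^*$. Since $Gw^*=0$, this preserves (3.1) and the hypotheses. We may thus assume that $w^*=0$. Then $0\in S_i$ for all $i$, and (2.1) gives

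$$\langle f(0),z\rangle\le0\qquad(z\in\Omega).\tag{3.2}$$

Put $c=1-k$ and $u_{n,i}=P_{S_i}(w_n-\lambda_{n,i}G^*Gw_n)$. By Lemma 2.1, $\|u_{n,i}\|\le\|w_n\|$. Hence the series in (3.1) converges absolutely, and

$$\|w_{n+1}\|\le(1-c\beta_n)\|w_n\|+\beta_n\|f(0)\|\le\max\{\|w_n\|,\|f(0)\|/c\}.$$

So $\{w_n\}$ is bounded.

*The estimate.* Write $w_{n+1}=w_n-e_n+\beta_nh_n$, where

$$e_n=\sum_i\gamma_{n,i}(w_n-u_{n,i}),\qquad h_n=f(w_n)-w_n,$$

and put $r_n=2\langle w_n,e_n\rangle$. Then

$$\sum_i\gamma_{n,i}\|w_n-u_{n,i}\|^2\le r_n,\qquad\mu_n\|Gw_n\|^2\le r_n,\qquad\|e_n\|^2\le(1-\alpha_n)r_n.\tag{3.3}$$

The first two inequalities are those of Lemma 2.1, summed with weights $\gamma_{n,i}$. The third follows from the first by Cauchy–Schwarz, since $\sum_i\gamma_{n,i}\le1-\alpha_n$.

As $f$ is a $k$-contraction, $\langle h_n,w_n\rangle\le\langle f(0),w_n\rangle-c\|w_n\|^2$. Expanding the square therefore gives

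$$\begin{aligned}\|w_{n+1}\|^2&=\|w_n\|^2-r_n+\|e_n\|^2+2\beta_n\langle h_n,w_n\rangle+\beta_n\langle h_n,\beta_nh_n-2e_n\rangle\\&\le(1-c\beta_n)\|w_n\|^2+\beta_nt_n-\alpha_nr_n,\end{aligned}\tag{3.4}$$

where $t_n=2\langle f(0),w_n\rangle+\langle h_n,\beta_nh_n-2e_n\rangle$ is bounded.

*The limit.* Fix $\varepsilon>0$. We claim that

$$\beta_nt_n-\alpha_nr_n\le c\varepsilon\beta_n\qquad\text{for all large }n.\tag{3.5}$$

Otherwise there is a subsequence along which the inequality fails and $w_n\rightharpoonup z$ for some $z$. Since $r_n\ge0$ and $\liminf_n\alpha_n>0$, along this subsequence we have

$$t_n>c\varepsilon\qquad\text{and}\qquad r_n=O(\beta_n).$$

Along it, (3.3) then gives $e_n\to0$ and $w_n-u_{n,i}\to0$ for each $i$. Also $Gw_n\to0$, by (3.3) and (a), or directly by (b). Thus $Gz=0$, and $z\in S_i$ for each $i$ because $u_{n,i}\rightharpoonup z$. So $z\in\Omega$, and (3.2) yields $t_n\to2\langle f(0),z\rangle\le0$ along the subsequence. This contradicts $t_n>c\varepsilon$ and proves (3.5).

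By (3.4) and (3.5), there is an $N$ such that

$$\|w_{n+1}\|^2-\varepsilon\le(1-c\beta_n)\bigl(\|w_n\|^2-\varepsilon\bigr)\qquad(n\ge N).$$

The factors $1-c\beta_n$ are positive, and $\prod_{n\ge N}(1-c\beta_n)=0$ by (i). Hence $\limsup_n\|w_n\|^2\le\varepsilon$. As $\varepsilon$ was arbitrary, $w_n\to0$. □

The corrected forms of [3, Corollary 3.3 and Theorem 3.4] follow at once.

**Corollary 3.3** *Let $\Omega\neq\emptyset$ and $f=0$. Under* (i)–(iii) *and either* (a) *or* (b), *the sequence* (3.1) *converges strongly to the minimum norm solution of* (1.1).

*Proof* The limit is $P_\Omega0$. □

**Corollary 3.4** *Under the hypotheses of Theorem* 3.2, *including* (a) *or* (b), *the strong limit $w^*\in\Omega$ of* (3.1) *solves the variational inequality*

$$\langle f(w^*)-w^*,z-w^*\rangle\le0\qquad(z\in\Omega).$$

*Proof* Apply (2.1) to $w^*=P_\Omega f(w^*)$. □

**Remark 3.5** The proof dispenses with the tools of [3] as follows.

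- To place a weak limit in $\Omega$, the argument in [3] needs limits of the step sizes, nonexpansiveness of $P_{S_i}(I-\lambda G^*G)$, the demiclosedness principle and a fixed point description of $\Omega$. The first two inequalities in (3.3) replace all four.
- The plain expansion (3.4) replaces the two norm inequalities [3, Lemmas 2.2 and 2.3]. Its error term involves $w_n$ rather than $w_{n+1}$, so consecutive iterates need not be compared.
- Only indices that violate (3.5) are examined, and at these $r_n$ is automatically small. No monotonicity cases, auxiliary index sequence or quoted sequence lemma are needed.

The bound $\mu_n\|Gw_n\|^2\le r_n$ also has no factor $2-\lambda_{n,i}L$. Step sizes approaching $2/L$, which (iii) allows but the proof in [3] does not treat, therefore need no separate argument. Indeed, the proof of Theorem 3.2 is unchanged for $\lambda_{n,i}\in[0,2/L]$.
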